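# The Information Gain of GP-UCB in Bayesian Optimization: Exact Asymptotics and a Critical Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much information the Gaussian process upper confidence bound (GP-UCB) algorithm collects while optimizing a sample path of a known Gaussian process on a $d$-dimensional cube. For a Matérn kernel with smoothness $\nu>2$, the information gain of its first $T$ queries is almost surely
$$\tfrac{m+2}{4}\ln T+(W(f)+o(1))\,\beta_T^{d/(2\nu)}.$$
Here $m$ is the dimension of the face containing the maximizer, $\beta_T$ is the exploration parameter, and $W(f)$ is an explicit integral over the sample path. Under the standard $\beta_T$, the information gain is therefore logarithmic if and only if $d\le2\nu$. We also find both terms for the squared exponential kernel. The first term is necessary for every algorithm with $\tilde O(\sqrt T)$ regret, whereas the Matérn second term can be removed by capping the exploration bonus. The main step is an exact limit law for the density of the suboptimal queries of GP-UCB.

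## 1 Introduction

In Bayesian optimization (BO), a learner uses noisy queries to maximize a function drawn from a known Gaussian process (GP). Srinivas et al. [14] bound the regret of GP-UCB through the information gain $I(X_T)$ of its queries, and then replace $I(X_T)$ by its maximum over all designs. Iwazaki [7] observed that this replacement is wasteful, because the queries cluster at the maximizer, and obtained $\tilde O(\sqrt T)$ regret. Here $\tilde O$ hides powers of $\ln T$.

The picture motivating [7] is that $I(X_T)$ may fall to order $\ln T$. A simulation there compares it with $\frac12\ln(1+T/\sigma^2)$, the value for a learner who queries only the maximizer. That picture is not needed for the regret bound and is not proved. We ask two questions: *how much information does GP-UCB actually gain, and how much must any good optimizer gain?*

**Contribution.**

- We give an almost-sure two-term expansion of $I(X_T)$ with exact constants, for the squared exponential (SE) kernel and every Matérn kernel with $\nu>2$ (Theorem 2). For an interior maximizer, the coefficient of $\ln T$ is $(d+2)/4$ rather than $1/2$. For $d>2\nu$, the information gain is not logarithmic at all.
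- We prove an inequality between information and regret that holds for every algorithm. Together with a capped version of GP-UCB, it identifies $\frac{m+2}4\ln T$ as the least information compatible with $\tilde O(\sqrt T)$ regret (Theorem 3). With a Matérn kernel, standard GP-UCB attains this minimum if and only if $d<2\nu$.
- For every $\nu>0$, we show that the suboptimal queries of GP-UCB have a limiting density proportional to $(\max f-f)^{-2-d/\nu}$, with an exact constant (Theorem 4). This also gives the exact asymptotics of its lenient regret.

### 1.1 Related Work

The closest works are [7] and Takeno and Iwazaki [16], who extend the $\tilde O(\sqrt T)$ bound to all $\nu>2$. Following Scarlett [13], both use the quadratic growth of the gap near the maximizer. We borrow their idea of grouping queries into shrinking regions and bounding the information in each. Their estimates are upper bounds that lose logarithmic factors, so they do not determine the order of $I(X_T)$. Cai et al. [4] bound the lenient regret of GP-UCB from above.

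Sharp rates for the *maximum* information gain are studied in [8, 10]. Our estimates on a fixed cube (Appendix B) are in the spirit of Widom's eigenvalue asymptotics [17] and the design lower bounds of Micchelli and Wahba [12]. We use them as tools, and prove them in the form we need.

With finitely many arms, the number of UCB pulls of a suboptimal arm obeys a strong law [5]. Theorem 4 is a counterpart for a continuum of correlated arms. In linear bandits with curved action sets, Banerjee et al. [2] show that $O(\sqrt T)$ regret forces the eigenvalues of the expected design matrix to be $\Omega(\sqrt T)$. Fan et al. [6] find the asymptotic eigenvalues for LinUCB on a ball. These are finite-dimensional analogues of our first term. Liu et al. [11] obtain an optimal-design limit for LinUCB with small gaps. Our second term is an infinite-dimensional effect.

## 2 Preliminaries

Let $\mathcal X=[0,r]^d$, with diameter $D$. In round $t$, the learner picks $x_t\in\mathcal X$ and observes $y_t=f(x_t)+\epsilon_t$. The following assumptions hold throughout.

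**Assumption 1.** $f\sim\mathcal{GP}(0,k)$. The kernel is either the SE kernel $\exp(-|x-x'|^2/2\ell^2)$ or the Matérn kernel
$$k(x,x')=\int_{\mathbb R^d} e^{i\omega\cdot(x-x')}S(\omega)\frac{d\omega}{(2\pi)^d},\qquad S(\omega)=s_0\Big(\frac{2\nu}{\ell^2}+|\omega|^2\Big)^{-p/2},$$
where $p=2\nu+d$ and $s_0=2^d\pi^{d/2}\Gamma(p/2)(2\nu)^\nu/(\Gamma(\nu)\ell^{2\nu})$. In both cases $k(x,x)=1$.

**Assumption 2.** The $\epsilon_t$ are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$, independent of $f$.

We call $k$ *smooth* if it is SE, or Matérn with $\nu>2$. For the Matérn kernel, set
$$\alpha=\frac d{2\nu+d},\qquad q=\frac d{2\nu},\qquad a=\int\frac{(2\pi)^{-d}\,d\omega}{1+|\omega|^p/s_0}=\frac{s_0^\alpha}{(4\pi)^{d/2}\Gamma(1+\frac d2)}\cdot\frac{\pi\alpha}{\sin\pi\alpha},\qquad \kappa=a^{1+q}.$$
Note that $1/(1-\alpha)=1+q$.

An algorithm chooses $x_t$ measurably from past data and an independent random seed. Let $\mathcal F_t$ be generated by the seed and the first $t$ rounds, and let $X_t=(x_1,\dots,x_t)$. Given $\mathcal F_t$, the function $f$ is a GP with mean $\mu_t(x)$ and variance $\sigma_t^2(x)=\sigma^2(x;X_t)$. Positive constants $c,C$, and constants in $O(\cdot)$, may depend on the realization but never on $T$.

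**Regret and GP-UCB.** Write $\Delta(x)=\max_{\mathcal X}f-f(x)$ and $R_T=\sum_{t\le T}\Delta(x_t)$. GP-UCB selects
$$x_t\in\operatorname*{argmax}_{x\in\mathcal X}\ \mu_{t-1}(x)+\beta_t^{1/2}\sigma_{t-1}(x).$$
The *standard schedule* of [7, 14] has the form $\beta_t=(4d+4)\ln t+\text{const}$.

**Information gain.** A design $X$ is a finite multiset of points, with Gram matrix $K_X$. Put $\Lambda(K)=\ln\det(\mathrm{Id}+K)$ and $I(X)=\frac12\Lambda(\sigma^{-2}K_X)$. Let $\gamma_n(F)$ be the supremum of $I$ over $n$-point designs in $F$. We use three standard facts.

First, $\Lambda$ is monotone and subadditive on positive semidefinite matrices, and $\Lambda(K)\le\operatorname{tr}K$. Likewise, $I$ is monotone and subadditive under unions of designs.

Second, for any finite set $\mathcal T$ of rounds, with $X_{\mathcal T}=(x_t)_{t\in\mathcal T}$, we have [7, 14]
$$c\sum_{t\in\mathcal T}\sigma_{t-1}^2(x_t)\le\frac12\sum_{t\in\mathcal T}\ln\big(1+\sigma^{-2}\sigma_{t-1}^2(x_t)\big)\le I(X_{\mathcal T}).\tag{1}$$

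Third, let $\mathcal H$ be the reproducing kernel Hilbert space of $k$ on $\mathbb R^d$, let $k_x=k(x,\cdot)$, and let $V_X=\mathrm{Id}+\sigma^{-2}\sum_{x\in X}k_x\otimes k_x$. Its eigenvalues $\lambda_1(X)\ge\lambda_2(X)\ge\cdots$ lie in $[1,1+|X|/\sigma^2]$ and do not decrease when points are added. Moreover,
$$2I(X)=\sum_i\ln\lambda_i(X),\qquad \langle h,V_X^{-1}h\rangle=\sup_{g\ne0}\frac{\langle g,h\rangle^2}{\langle g,V_Xg\rangle}.\tag{2}$$
The second quantity is the posterior variance of the linear functional represented by $h$. For $h=k_x$ it equals $\sigma^2(x;X)$.

A deterministic positive schedule is *admissible* if $\beta_t\uparrow\infty$, $\beta_t/t$ is eventually nonincreasing, and $\beta_t\gamma_t(\mathcal X)=o(t)$. The standard schedule is admissible.

**The sample path near its maximizer.** For a maximizer $x^*$, let $J=\{i:0<x_i^*<r\}$ and $m=|J|$. Thus $m=d$ in the interior and $m=0$ at a corner. The following lemma, proved in Appendix C, slightly strengthens Lemma 2 of [7].

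**Lemma 1.** If $k$ is smooth, then almost surely $f$ is $C^2$, $x^*$ is unique, and for some $c>0$,
$$\Delta(x)\ge c\Big(|x-x^*|^2+\sum_{i\notin J}|x_i-x_i^*|\Big)\quad\text{for all }x\in\mathcal X.$$

## 3 Exact Information Gain of GP-UCB

**Theorem 2 (Two-term expansion).** Let $k$ be smooth. Run GP-UCB with an admissible schedule satisfying $\liminf\beta_t/\ln t>2d+2$, such as the standard one. Almost surely,
$$I(X_T)=\frac{m+2}4\ln T+(1+o(1))\cdot\begin{cases}W(f)\,\beta_T^{d/(2\nu)}&\text{(Matérn)},\\[4pt] \dfrac{(\ln\beta_T)^{d+1}}{2\,(d+1)!\,(\ln\ln\beta_T)^d}&\text{(SE)},\end{cases}$$
where
$$W(f)=\frac\kappa{2\alpha}\int_{\mathcal X}\Delta(x)^{-d/\nu}\,dx\in(0,\infty).$$

Under the standard schedule, it follows that almost surely
$$\lim_{T\to\infty}\frac{I(X_T)}{\ln T}=\begin{cases}(m+2)/4&\text{if }k\text{ is SE or }d<2\nu,\\ (m+2)/4+(4d+4)W(f)&\text{if }d=2\nu,\\ \infty&\text{if }d>2\nu.\end{cases}$$
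For the widely used Matérn-5/2 kernel, the critical dimension is five. Neither term of the expansion depends on the noise variance.

The next theorem says which part of this information an optimizer needs.

**Theorem 3 (Least information).** Let $k$ be smooth.

(i) For every algorithm, almost surely,
$$I(X_T)+\frac m2\ln(1+R_T)\ge\frac{m+1}2\ln T-O(\ln\ln T).$$
In particular, $R_T\le T^{1/2+o(1)}$ implies $\liminf I(X_T)/\ln T\ge(m+2)/4$.

(ii) Let $\beta_t$ be standard and fix $M>1/(\nu-2)$, or any $M>0$ for SE. For $t\ge3$, let $x_t$ maximize $\mu_{t-1}+w_t$, where
$$w_t(x)=\min\big\{\beta_t^{1/2}\sigma_{t-1}(x),\ (\ln\ln t)\,\sigma_{t-1}(x)+(\ln t)^{-M}\big\}.\tag{3}$$
Then almost surely $R_T=\tilde O(\sqrt T)$ and $I(X_T)=\frac{m+2}4\ln T+O((\ln\ln T)^{d+2})$.

The constant $W(f)$ comes from the following limit law, which allows every $\nu>0$ and arbitrarily slow schedules. We write $X_T\cap F$ for the queries in $F$, counted with multiplicity.

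**Theorem 4 (Density of the queries).** Let $k$ be Matérn with $\nu>0$, and run GP-UCB with an admissible schedule. Almost surely, for every Jordan measurable $F\subset\mathcal X$ with $\inf_F\Delta>0$,
$$\frac{|X_T\cap F|}{\beta_T^{1+q}}\to\sigma^2\kappa\int_F\Delta^{-2-d/\nu}\,dx,\qquad \frac{I(X_T\cap F)}{\beta_T^{q}}\to\frac\kappa{2\alpha}\int_F\Delta^{-d/\nu}\,dx.$$

Since $\mathbb P(f(x)=f(x'))=0$ for $x\ne x'$, Fubini's theorem shows that almost surely all level sets of $f$ have measure zero. We may therefore take $F=\{\Delta>\varepsilon\}$, for which $|X_T\cap F|$ is the indicator lenient regret of [4]. For $0<\varepsilon<\max\Delta$ and the standard schedule, it is asymptotic to an explicit positive multiple of $(\ln T)^{1+d/(2\nu)}$.

### 3.1 Intuitive Explanation of the Two Terms

Most queries lie at distance roughly $T^{-1/4}$ from $x^*$. They measure the value of $f$ there with precision $T$, and each of the $m$ free partial derivatives with precision about $T\cdot(T^{-1/4})^2=\sqrt T$. The remaining Taylor coefficients are measured with only polylogarithmic precision. This accounts for $\frac12\ln T+\frac m4\ln T$.

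Elsewhere, GP-UCB keeps its upper confidence bound level, so that $\sigma_T(x)\approx\Delta(x)/\sqrt{\beta_T}$. A Matérn path has detail of size $h^\nu$ at scale $h$. The algorithm thus resolves $f$ down to the scale $h(x)\approx(\Delta(x)/\sqrt{\beta_T})^{1/\nu}$, and gains information of order $\int h^{-d}=\beta_T^{q}\int\Delta^{-d/\nu}$. When $d>2\nu$, a polylogarithmic number of poor queries carries almost all of the information.

The difficulty in Theorem 4 is that a greedy rule might place its queries inefficiently, and so need more of them than an optimal design. We exclude this by an accounting argument. Each query in a small cube gains a definite amount of information, and any excess of queries would add up to more than the cube can supply.

### 3.2 Proof of Theorems 2 and 3

We use Theorem 4 and three lemmas, all proved in the appendices. In this subsection $k$ is smooth and $\beta=\beta_T$.

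**Lemma 5 (Confidence bounds).** Suppose $\liminf\beta_t/\ln t>2d+2$ and $M>0$. For every algorithm, almost surely, $|f-\mu_{t-1}|\le w_t$ on $\mathcal X$ for all large $t$, with $w_t$ as in (3).

By optimism, both GP-UCB and the capped rule therefore satisfy, for some random $t_0$,
$$\Delta(x_t)\le2\beta_t^{1/2}\sigma_{t-1}(x_t)\qquad(t\ge t_0).\tag{4}$$
Let $z_t=x_t-x^*$, and let $\mathcal B(\rho)$ be the closed ball of radius $\rho$ about $x^*$. For $j\ge0$, define the shells
$$\mathcal T_j=\{t_0\le t\le T:\ 2^{-j-1}D<|z_t|\le2^{-j}D\},\qquad I_j=I(X_{\mathcal T_j}).$$

**Lemma 6 (Queries near the maximizer).** Suppose that (4) and the conclusion of Lemma 1 hold, with $\beta_t$ nondecreasing and eventually at least $\ln t$. Then the following hold for large $T$.

(a) If $B\ge2$ and $\Delta(x_t)^2\le B\sigma_{t-1}^2(x_t)$ on $\mathcal T_j$, then
$$|\mathcal T_j|\le CB16^jI_j,\qquad I_j\le C(j+\ln B)^{d+1}+C\big(B\,4^{-(\nu-2)j}\big)^q.$$
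Here $C$ does not depend on $j$ or $B$, and the last term is absent for SE.

(b) $\sum_{t\le T}\Delta(x_t)^2\le\beta^C$, and hence $R_T\le\sqrt T\beta^C$.

(c) For some constant $A$, $\ I(X_T\cap\mathcal B(\beta^{-A}))\le\frac{m+2}4\ln T+C\ln\beta$.

**Lemma 7 (Leading eigenvalues).** For every algorithm, almost surely,
$$\sum_{i=1}^{m+1}\ln\lambda_i(X_T)\ge(m+1)\ln T-m\ln(1+R_T)-O(\ln\ln T).$$

**Proof of Theorem 2.** We treat the Matérn kernel here and the SE kernel in Appendix A.4. The integral defining $W(f)$ is finite by Lemma 1, since $2d/\nu<d$. Fix $\eta>0$ and let $Y=X_T\setminus\mathcal B(\eta)$.

For the upper bound, cover the queries by four groups: the first $t_0$ rounds, the ball $\mathcal B(\beta^{-A})$, the $O(\ln\beta)$ shells meeting $\mathcal B(\eta)\setminus\mathcal B(\beta^{-A})$, and $Y$. Subadditivity and Lemma 6 with $B=4\beta$ give
$$I(X_T)\le\tfrac{m+2}4\ln T+I(Y)+C\eta^{(2\nu-4)q}\beta^q+C(\ln\beta)^{d+2},\tag{5}$$
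with $C$ independent of $\eta$.

For the lower bound, Lemmas 6(b) and 7 give
$$\sum_{i\le m+1}\ln\lambda_i(X_T)\ge\tfrac{m+2}2\ln T-O(\ln\beta).\tag{6}$$
The remaining eigenvalues satisfy
$$\sum_{i>m+1}\ln\lambda_i(X_T)\ge\sum_{i>m+1}\ln\lambda_i(Y)\ge2I(Y)-(m+1)\ln(1+|Y|/\sigma^2).$$
Theorem 4 shows that $|Y|=O(\beta^{1+q})$, so
$$I(X_T)\ge\tfrac{m+2}4\ln T+I(Y)-O(\ln\beta).\tag{7}$$
Subtract $\frac{m+2}4\ln T$ from (5) and (7), and divide by $\beta^q$. Let $T\to\infty$ using Theorem 4, and then let $\eta\to0$. Both bounds tend to $W(f)$. ∎

**Proof of Theorem 3.** Part (i) follows from Lemma 7 and (2).

For (ii), Lemma 6(b) gives the regret bound, and (i) then gives the lower bound on $I(X_T)$. By Lemma 5, $\Delta(x_t)\le2w_t(x_t)$ for $t\ge t_0$. For $t\in\mathcal T_j$ there are two cases.

- If $\Delta(x_t)\ge4(\ln t)^{-M}$, then $\Delta(x_t)\le4(\ln\ln T)\sigma_{t-1}(x_t)$.
- Otherwise, Lemma 1 gives $(\ln t)^M\le C4^j$. Hence $\beta_t\le C4^{j/M}$ in (4).

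Lemma 6(a) therefore applies with $B=C((\ln\ln T)^2+4^{j/M})$. The shells not contained in $\mathcal B(\beta^{-A})$ have $j=O(\ln\ln T)$. Since $1/M<\nu-2$, their total information gain is
$$O\big((\ln\ln T)^{d+2}+(\ln\ln T)^{2q}\big).$$
Here $2q<d$, and the second term is absent for SE. Adding Lemma 6(c) completes the proof. ∎

## 4 Discussions

- **Regret bounds through the information gain.** The classical argument gives $R_T=O(\sqrt{\beta_TT\,I(X_T)})$. Theorem 2 evaluates this expression. Under the standard schedule its order is $\sqrt T\ln T$ for SE and for $d\le2\nu$, and $\sqrt T(\ln T)^{1/2+d/(4\nu)}$ otherwise. No sharper estimate of $I(X_T)$ can improve that bound.
- **Finite horizons.** All statements are almost-sure limits. We give no rate for the $o(1)$ terms and no expansion of $\mathbb E[I(X_T)]$. Since $\beta_T$ grows slowly, lower-order terms may matter at practical horizons.
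- **Smoothness condition.** For $\nu\le2$, Theorem 4 describes the queries away from the maximizer. We do not determine the total information gain there, because the shell estimates in Lemma 6 are no longer summable.
- **Other regret levels.** Theorem 3(ii) shows that the information–regret inequality is tight to leading order at regret $\tilde O(\sqrt T)$. We do not know whether an anytime algorithm can attain it at regret $T^b$ with $1/2<b<1$.

## 5 Conclusion

The information gained by GP-UCB has two parts. One comes from locating the maximizer, equals $\frac{m+2}4\ln T$ for every smooth kernel considered here, and is required of any algorithm with $\tilde O(\sqrt T)$ regret. The other comes from repeatedly checking the rest of the domain. For Matérn kernels it dominates when $d>2\nu$, and capping the bonus removes it.

## Appendix A: Proofs in Section 3

### A.1 Proof of Theorem 4

We first show that the upper confidence bound levels out. The martingale step follows the approach of [3].

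**Lemma 8.** Run GP-UCB with an admissible schedule and any kernel in Assumption 1. Almost surely, there is a sequence $e_t\to0$ such that
$$\beta_t^{1/2}\sigma_{t-1}(x)\le\Delta(x)+e_t\ \text{ for all }x\in\mathcal X,\qquad \beta_t^{1/2}\sigma_{t-1}(x_t)\ge\Delta(x_t)-e_t.$$

*Proof.* The path $f$ is continuous and $\mathbb E\|f\|_\infty<\infty$. By martingale convergence in $C(\mathcal X)$, the mean $\mu_t=\mathbb E[f\mid\mathcal F_t]$ almost surely converges uniformly to a continuous limit. The selection rule gives
$$\max_x\sigma_{t-1}(x)\le\sigma_{t-1}(x_t)+2\beta_t^{-1/2}\|\mu_{t-1}\|_\infty.$$
The left side is nonincreasing. The right side has lower limit zero, by (1) and $\gamma_t(\mathcal X)=o(t)$. Thus $\max_x\sigma_t(x)\to0$, and $\mathbb E(f(x)-\mu_t(x))^2=\mathbb E\sigma_t^2(x)\to0$ for each $x$. This identifies the limit on a countable dense set, so $\|\mu_t-f\|_\infty\to0$ almost surely.

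The second inequality of the lemma now follows from $\mu_{t-1}(x_t)+\beta_t^{1/2}\sigma_{t-1}(x_t)\ge\mu_{t-1}(x^*)$.

For the first, fix $\varepsilon\in(0,1/2)$. By (1), some round $s\in[(1-\varepsilon)t,t]$ satisfies
$$\beta_s\sigma_{s-1}^2(x_s)\le C\beta_t\gamma_t(\mathcal X)/(\varepsilon t)=o(1).$$
The selection rule in round $s$ then gives $\beta_s^{1/2}\sigma_{s-1}\le\Delta+o(1)$ uniformly on $\mathcal X$. Since $\sigma_{t-1}\le\sigma_{s-1}$ and $\beta_t/\beta_s\le t/s$, we obtain
$$\beta_t^{1/2}\sigma_{t-1}\le(1-\varepsilon)^{-1/2}\Delta+o(1).$$
As $\Delta$ is bounded and $\varepsilon$ is arbitrary, the claim follows. ∎

The rest of the proof of Theorem 4 is deterministic on the event of Lemma 8. Fix a cube $Q\subset\mathcal X$, with any part of its boundary, such that $\Delta_-=\inf_Q\Delta>0$. Put
$$\Delta_+=\sup_Q\Delta,\qquad\theta=(\Delta_-/\Delta_+)^2,\qquad n_T=|X_T\cap Q|.$$
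Let $v(n)=a(\sigma^2|Q|/n)^{1-\alpha}$, where $|Q|$ is the volume. Define $N_T$ by $v(N_T)=\Delta_+^2/\beta_T$, and set $u_T=n_T/N_T$. Explicitly,
$$N_T=\sigma^2\kappa|Q|\beta_T^{1+q}\Delta_+^{-2-2q},\qquad H_T:=\frac{N_Tv(N_T)}{2\alpha\sigma^2}=\frac\kappa{2\alpha}|Q|\beta_T^q\Delta_+^{-2q}.\tag{8}$$

**Lower bound on the count.** By Lemma 8, $\sup_Q\sigma_{t-1}^2\le(1+o(1))\Delta_+^2/\beta_t\to0$. Lemma 9(ii) then forces $n_t\to\infty$ and
$$v(n_t)\le(1+o(1))\Delta_+^2/\beta_t.\tag{9}$$
Hence $\liminf u_T\ge1$.

**Upper bound on the count.** Let $t_i$ be the round of the $i$-th query in $Q$. For $i\le n_T$, Lemma 8, (9) and $\beta_{t_i}\le\beta_T$ give
$$\sigma_{t_i-1}^2(x_{t_i})\ge(1-o(1))\frac{\Delta_-^2}{\beta_{t_i}}\ge(1-o(1))\,\theta\max\{v(i),v(N_T)\}.$$
Here $o(1)$ refers to $i\to\infty$ and does not depend on $T$. These variances tend to zero, while $\sum_iv(i)=\infty$. Therefore
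$$G_T(Q):=\frac12\sum_{i\le n_T}\ln\big(1+\sigma^{-2}\sigma_{t_i-1}^2(x_{t_i})\big)\ge\frac{(1-o(1))\theta}{2\sigma^2}\int_0^{n_T}v(\min\{s,N_T\})\,ds.\tag{10}$$
On the other hand, (1) and Lemma 9(i) give
$$G_T(Q)\le\gamma_{n_T}(Q)\le(1+o(1))\,u_T^\alpha H_T.\tag{11}$$
When $u_T\ge1$, the integral in (10) equals $N_Tv(N_T)(1/\alpha+u_T-1)$. Comparing (10) with (11) yields
$$\frac{u_T^\alpha}{1+\alpha(u_T-1)}\ge(1-o(1))\theta.$$
The function $u^\alpha/(1+\alpha(u-1))$ decreases strictly from $1$ to $0$ on $[1,\infty)$. Let $\bar u(\theta)$ be the point where it equals $\theta$. Then $\bar u(\theta)\to1$ as $\theta\to1$, and we have shown
$$\begin{gathered}(1-o(1))N_T\le n_T\le(\bar u(\theta)+o(1))N_T,\\ (\theta-o(1))H_T\le G_T(Q)\le\gamma_{n_T}(Q)\le(\bar u(\theta)^\alpha+o(1))H_T.\end{gathered}\tag{12}$$

**From cubes to $F$.** Partition $\mathcal X$ into a fine grid of cubes. By (1) and subadditivity,
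$$\sum_{Q\subset F}G_T(Q)\le I(X_T\cap F)\le\sum_{Q\cap F\ne\emptyset}\gamma_{|X_T\cap Q|}(Q).$$
The count $|X_T\cap F|$ lies between the corresponding sums of counts. Apply (8) and (12), let $T\to\infty$, and then let the mesh tend to zero. By uniform continuity of $\Delta$, we have $\theta\to1$ uniformly over the cubes meeting $F$. Since $F$ is Jordan measurable, the resulting Riemann sums converge to the stated integrals. ∎

### A.2 Proof of Lemma 6

**Part (a).** Lemma 1 and (1) give
$$c16^{-j}|\mathcal T_j|\le\sum_{t\in\mathcal T_j}\Delta(x_t)^2\le CBI_j.$$
Insert this bound on $|\mathcal T_j|$ into Lemma 10 with radius $2^{-j}D$:
$$I_j\le C\ln^{d+1}(2+CB16^jI_j)+C\big(B4^{-(\nu-2)j}I_j\big)^\alpha.$$
The first term is at most $C(j+\ln B)^{d+1}+I_j/4$. By Young's inequality and $\alpha/(1-\alpha)=q$, the second is at most $C(B4^{-(\nu-2)j})^q+I_j/4$. Rearranging proves (a).

**Part (b).** Apply (a) with $B=4\beta$ to the shells $j\le\log_2T$. All other queries with $t\ge t_0$ lie in $\mathcal B(D/T)$, and contribute $O(\ln^{d+1}T)$ by Lemma 10. Since $\ln T\le\beta$, we get $I(X_T)\le\beta^C$. Now (4) and (1) bound $\sum_t\Delta(x_t)^2$, and Cauchy–Schwarz bounds $R_T$.

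**Part (c).** For multi-indices $\zeta$ with $|\zeta|\le2$, we bound $\sum_{t\le T}z_t^{2\zeta}$ using Lemma 1 and (b).

- For $\zeta=0$, the sum is $T$.
- For the $m$ linear monomials with index in $J$, it is at most $CR_T\le\sqrt T\beta^C$.
- For all other $\zeta$, it is at most $C\sum_t\Delta(x_t)^2\le\beta^C$.

Consequently,
$$\sum_{|\zeta|\le2}\ln\Big(1+C\sum_{t\le T}z_t^{2\zeta}\Big)\le\frac{m+2}2\ln T+C\ln\beta.\tag{13}$$

It remains to compare the Gram matrix with these monomials. This comparison is deterministic, so we regard $x^*$ and the queries as fixed. For an auxiliary $g\sim\mathcal{GP}(0,k)$, write $g(x^*+z)=P(z)+E(z)$, where $P$ is the Taylor polynomial of degree two. Choose $\varepsilon\in(0,1)$, with $2+\varepsilon<\nu$ in the Matérn case. The spectral measure has a finite moment of order $4+2\varepsilon$, and $|e^{is}-1-is+s^2/2|\le|s|^{2+\varepsilon}$. Hence $\operatorname{Var}E(z)\le C|z|^{4+2\varepsilon}$.

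On the queries in $\mathcal B(\beta^{-A})$, the covariance matrices of $g$, $P$ and $E$ satisfy $K\preceq2K_P+2K_E$. For large $A$, Lemma 1 and (b) give
$$\operatorname{tr}K_E\le C\beta^{-2\varepsilon A}\sum_{t\le T}|z_t|^4\le1.$$
Also $K_P\preceq C\sum_{|\zeta|\le2}u_\zeta u_\zeta^\top$, where $u_\zeta=(z_t^\zeta)_t$. Subadditivity of $\Lambda$ and (13) prove (c). ∎

### A.3 Proof of Lemma 7

Since $\lambda_i(X_T)$ and $R_T$ are nondecreasing in $T$, it suffices to consider $T=2^n$. Write $V=V_{X_T}$.

Take any $m+1$ linearly independent elements $h_i\in\mathcal H$, with Gram matrix $G$. The compression of $V^{-1}$ to their span has determinant $\det(\langle h_i,V^{-1}h_j\rangle)/\det G$. By the min–max principle, this is at least $\prod_{i\le m+1}\lambda_i(X_T)^{-1}$. Hadamard's inequality then gives
$$\prod_{i\le m+1}\lambda_i(X_T)\ge\frac{\det G}{\prod_i\langle h_i,V^{-1}h_i\rangle}.\tag{14}$$

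**The value.** Let $h_0=T^{-1}\sum_{t\le T}k_{x_t}$. For all $g\in\mathcal H$,
$$\langle g,h_0\rangle^2\le T^{-1}\sum_tg(x_t)^2\le\sigma^2T^{-1}\langle g,Vg\rangle.$$
By (2), $\langle h_0,V^{-1}h_0\rangle\le\sigma^2/T$.

**The gradient.** Let $\bar x=T^{-1}\sum_{t\le T}x_t$. For $1\le i\le d$, let $h_i$ represent $g\mapsto\partial_ig(\bar x)$, and put $\tau_i^2=\langle h_i,V^{-1}h_i\rangle>0$. Given $\mathcal F_T$, the variable $\partial_if(\bar x)$ is Gaussian with variance $\tau_i^2$. Whatever its mean,
$$\mathbb P\big(|\partial_if(\bar x)|\le\tau_i/\ln^2T\big)\le1/\ln^2T.$$
These probabilities are summable along $T=2^n$. So almost surely $\tau_i\le|\partial_if(\bar x)|\ln^2T$ for all $i\le d$ and all large $n$.

For $i\in J$ we have $\partial_if(x^*)=0$. Lemma 1 and convexity give
$$|\partial_if(\bar x)|^2\le C|\bar x-x^*|^2\le CT^{-1}\sum_t|z_t|^2\le CR_T/T.$$
Thus $\tau_i^2\le CR_T(\ln T)^4/T$ for $i\in J$.

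**The Gram determinant.** We use $h_0$ and $(h_i)_{i\in J}$ in (14). At any fixed point, the representers of the value and of the partial derivatives are nonzero and orthogonal. They depend continuously on the point. Both $\|h_0-k_{x^*}\|$ and $|\bar x-x^*|$ are at most $C\sqrt{R_T/T}$. Hence there is $\varepsilon>0$ such that $\det G\ge c$ whenever $R_T\le\varepsilon T$, and (14) proves the lemma in that case.

If $R_T>\varepsilon T$, it suffices to show $\lambda_1(X_T)\ge cT$. This follows from $\lambda_1(X_T)\ge\|h_0\|^2/\langle h_0,V^{-1}h_0\rangle$ and $\|h_0\|^2\ge\min_{\mathcal X^2}k>0$. ∎

### A.4 Proof of Theorem 2 for the SE Kernel

Let $L=\ln\beta$ and $N=L/\ln L$. Fix $b>0$ and suppose $\ln B\sim L$. We claim that
$$\sum_{n\ge0}\binom{n+d-1}{d-1}\ln\Big(1+\frac{Bb^n}{n!}\Big)\sim LN^d\int_0^1\frac{s^{d-1}(1-s)}{(d-1)!}\,ds=\frac{LN^d}{(d+1)!}.\tag{15}$$
Indeed, Stirling's formula gives $\ln(Bb^n/n!)=L(1-n/N)+o(L)$ uniformly for $n\le2N$. Beyond $2N$, the quantities $Bb^n/n!$ are below $e^{-L/2}$ and decrease geometrically, so those terms contribute $o(1)$. The same argument applies with $\ln\max\{1,\cdot\}$ in place of $\ln(1+\cdot)$.

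With $z=x-x^*$, the functions $\phi_\zeta(x)=e^{-|z|^2/2\ell^2}(z/\ell)^\zeta/\sqrt{\zeta!}$ form an orthonormal basis of $\mathcal H$ [15].

**Upper bound.** By subadditivity,
$$2I(X_T)\le\sum_\zeta\ln\Big(1+\sigma^{-2}\sum_{t\le T}\phi_\zeta(x_t)^2\Big).$$
The terms with $|\zeta|\le2$ are bounded by (13). Lemma 6(a) gives
$$\sum_{t\le T}|z_t|^6\le C+C\sum_j64^{-j}|\mathcal T_j|\le C\beta\sum_j4^{-j}(j+L)^{d+1}\le C\beta L^{d+1}.$$
For $|\zeta|=n\ge3$, use $1/\zeta!\le d^n/n!$ and $|z_t|\le D$. This gives $\sum_t\phi_\zeta(x_t)^2\le C\beta L^{d+1}b^n/n!$ with $b=dD^2/\ell^2$. By (15), and since $L=o(LN^d)$,
$$2I(X_T)\le\frac{m+2}2\ln T+(1+o(1))\frac{LN^d}{(d+1)!}.$$

**Lower bound.** Lemma 8 gives $\sigma_T^2\le C/\beta$ on $\mathcal X$. By (2), $\langle g,V_{X_T}g\rangle\ge c\beta\sup_{\mathcal X}g^2$ for all $g\in\mathcal H$.

Take $g=e^{-|z|^2/2\ell^2}P(z)$, where $P=\sum_{|\zeta|\le n}P_\zeta z^\zeta$. Bernstein's growth inequality, applied in each variable, bounds $|P|$ on the unit polydisc by $C^n\sup_{x\in\mathcal X}|P(z)|$. By Cauchy's estimate, the coefficients obey the same bound. Hence
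$$\|g\|^2=\sum_\zeta\zeta!\,\ell^{2|\zeta|}P_\zeta^2\le C^{n+1}n!\sup_{\mathcal X}g^2.$$
These functions form a space of dimension $\binom{n+d}d$. The min–max principle gives, for some $b>0$ and every $n$,
$$\lambda_i(X_T)\ge\max\{1,c\beta b^n/n!\}\qquad\text{for }i\le\tbinom{n+d}d.$$
Sum the logarithms using (15). Omitting the first $m+1$ of these lower bounds costs $O(L)$, so
$$\sum_{i>m+1}\ln\lambda_i(X_T)\ge(1-o(1))\frac{LN^d}{(d+1)!}.$$
Adding (6), which holds for both kernels, completes the proof. ∎

## Appendix B: Information Gain and Variance Bounds

**Lemma 9 (Cubes).** Let $k$ be Matérn with $\nu>0$, let $Q$ be a cube, and let $v(n)=a(\sigma^2|Q|/n)^{1-\alpha}$.

(i) As $n\to\infty$, $\gamma_n(Q)\le(1+o(1))\,nv(n)/(2\alpha\sigma^2)$. Moreover, $\Lambda(sK_X)\le C(sn)^\alpha$ for all $s>0$ and all $n$-point designs $X$ in $Q$.

(ii) As $n\to\infty$, $\sup_{x\in Q}\sigma^2(x;X)\ge(1-o(1))v(n)$, uniformly over all designs $X$ with at most $n$ points in the interior of $Q$. The number of points elsewhere is unrestricted.

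*Proof of (i).* Let $Q'$ be a larger open concentric cube of side $L$. Write $k(x,x')=k(x-x')$ and $e_j(x)=e^{2\pi ij\cdot x/L}$. Poisson summation gives
$$k(x-x')=\sum_{j\in\mathbb Z^d}L^{-d}S(2\pi j/L)\,e_j(x)\overline{e_j(x')}+E(x-x'),\qquad E(z)=-\sum_{l\in\mathbb Z^d\setminus\{0\}}k(z+Ll).$$
The kernel is smooth away from the origin, with exponentially decaying derivatives. Thus $E$ is smooth on $(-L,L)^d$.

Choose a real $\chi\in C_c^\infty(Q')$ equal to $1$ on $Q$, and expand
$$\chi(x)\chi(x')E(x-x')=\sum_{j,l}E_{jl}\,e_j(x)\overline{e_l(x')}.$$
The coefficient matrix is Hermitian and decays faster than any power. By diagonal dominance, $(E_{jl})\preceq\operatorname{diag}(b_j)$, where $b_j=\sum_l|E_{jl}|$ also decays faster than any power.

Let $\xi_j=L^{-d}S(2\pi j/L)+b_j$ and $u_j=(e_j(x))_{x\in X}$. Then $K_X\preceq\sum_j\xi_ju_ju_j^*$ and $|u_j|^2=n$. Subadditivity gives
$$\Lambda(sK_X)\le\sum_j\ln(1+sn\xi_j).\tag{16}$$
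We have $\xi_j\sim L^{-d}s_0|2\pi j/L|^{-p}$. As $sn\to\infty$, the sum in (16) is therefore asymptotic to
$$L^d\int\ln\big(1+snL^{-d}s_0|\omega|^{-p}\big)\frac{d\omega}{(2\pi)^d}=\frac a\alpha L^{d(1-\alpha)}(sn)^\alpha.$$
For the equality, note that $(2\pi)^{-d}\int\ln(1+\rho s_0|\omega|^{-p})\,d\omega$ is homogeneous of degree $\alpha$ in $\rho$, with derivative $a$ at $\rho=1$.

Taking $s=\sigma^{-2}$ and then $L^d\downarrow|Q|$ proves the first claim. The second follows from the same asymptotics for $sn\ge1$, and from $\ln(1+z)\le z$ in (16) for $sn<1$. ∎

*Proof of (ii).* Put $\rho=n/(\sigma^2|Q|)$ and $h=\rho^{-1/p}$. Fix a real $\psi\in C_c^\infty(\mathbb R^d)$ with $\psi(0)=1$, and let $g_x=\psi((\cdot-x)/h)$. Then
$$\|g_x\|^2=\int\frac{|\hat g_x|^2}{S}\frac{d\omega}{(2\pi)^d}=(1+o(1))\,h^{d-p}\int|\hat\psi|^2\frac{|\omega|^p}{s_0}\frac{d\omega}{(2\pi)^d}.$$
The points $x\in Q$ for which $g_x$ is supported in the interior of $Q$ form a set of volume $(1-o(1))|Q|$. The average of $\sigma^{-2}\sum_{x'\in X}g_x(x')^2$ over this set is at most $(1+o(1))\rho h^d\|\psi\|_{L^2}^2$.

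Since $\rho h^d=h^{d-p}=\rho^{1-\alpha}$, formula (2) shows that some $x\in Q$ satisfies
$$\frac1{\sigma^2(x;X)}\le\langle g_x,V_Xg_x\rangle\le(1+o(1))\rho^{1-\alpha}\int|\hat\psi|^2\Big(1+\frac{|\omega|^p}{s_0}\Big)\frac{d\omega}{(2\pi)^d}.$$
The function with $\hat\psi=a^{-1}(1+|\omega|^p/s_0)^{-1}$ has $\psi(0)=1$ and makes the last integral equal to $1/a$. It belongs to the Sobolev space $H^{p/2}$, in which $C_c^\infty$ is dense and point evaluation is continuous. The integral can thus be made arbitrarily close to $1/a$ with $\psi\in C_c^\infty$ and $\psi(0)=1$. ∎

The next lemma refines the radius-dependent bound of [7, Corollary 8]. We need its second term to carry no logarithm.

**Lemma 10 (Balls).** For $n\ge1$ and any ball $\mathcal B$ of radius $\rho\le D$,
$$\gamma_n(\mathcal B)\le C\ln^{d+1}(2+n)+C(n\rho^{2\nu})^\alpha.$$
The last term is absent for SE.

*Proof.* The SE case is the bound $\gamma_n=O(\ln^{d+1}n)$ on a fixed compact convex set [14, Theorem 5].

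For the Matérn kernel, rescale $\mathcal B$ to the unit ball. The spectral density becomes $\rho^{-d}S(\omega/\rho)$, and we split it at $|\omega|=1$. For $|\omega|\ge1$, it is at most $s_0\rho^{2\nu}|\omega|^{-p}\le C\rho^{2\nu}S(\omega)$. By Lemma 9(i), this part contributes at most $C(n\rho^{2\nu})^\alpha$.

The other part is the covariance of a process with variance at most $1$ and spectrum in the unit ball. Split that process into its Taylor polynomial $P$ of degree less than $N=\lceil\log_2(2+n)\rceil$ and a remainder $E$. On the unit ball, $\operatorname{Var}E\le1/N!^2\le1/n$ and $\operatorname{Var}P\le4$. Its Gram matrix is at most $2K_P+2K_E$, where $\operatorname{rank}K_P\le N^d$, $\operatorname{tr}K_P\le4n$ and $\operatorname{tr}K_E\le1$. This part contributes at most $N^d\ln(1+8n/\sigma^2)+2/\sigma^2$. Subadditivity completes the proof. ∎

## Appendix C: Auxiliary Lemmas

### C.1 Proof of Lemma 1

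For smooth kernels, the paths are almost surely $C^2$. By [7, Lemma 2], almost surely $x^*$ is unique and $\Delta(x)\ge c|x-x^*|^2$ near $x^*$.

Bulinskaya's lemma [1, Proposition 6.11] states that a $C^1$ random field with values in $\mathbb R^{m+1}$ and uniformly bounded one-point densities almost surely has no zero on a given $m$-dimensional set. Apply it on each face of $\mathcal X$ to the field consisting of the partial derivatives along that face and one further partial derivative. Since $\partial_if(x^*)=0$ for $i\in J$, it follows that $\partial_if(x^*)\ne0$ for all $i\notin J$.

By maximality, $f$ decreases in each of these inward directions. For $x$ near $x^*$, let $x'$ be its projection onto the face containing $x^*$. Then
$$\Delta(x)\ge f(x')-f(x)\ge c\sum_{i\notin J}|x_i-x_i^*|.$$
Compactness and uniqueness extend both local bounds to $\mathcal X$. ∎

### C.2 Proof of Lemma 5

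The Lipschitz constant of $f$ is integrable by Fernique's theorem. That of $\mu_t$ is at most $\mathbb E[\operatorname{Lip}f\mid\mathcal F_t]$, which is almost surely bounded in $t$. The functions $\sigma_t(x)=\|V_{X_t}^{-1/2}k_x\|$ are uniformly Lipschitz, and $\sigma_t^2(x)\ge(1+t/\sigma^2)^{-1}$. We treat the two widths in (3) separately.

**The first width.** Choose $b$ with $2d+2<b<\liminf\beta_t/\ln t$. On a grid of mesh $1/t$, the bound $|f-\mu_{t-1}|\le\sqrt{b\ln t}\,\sigma_{t-1}$ fails with probability $O(t^{d-b/2})$, which is summable. Extending it to $\mathcal X$ costs $O(\sqrt{\ln t}/t)$. For large $t$, this cost is absorbed by
$$(\beta_t^{1/2}-\sqrt{b\ln t})\,\sigma_{t-1}\ge c\sqrt{(\ln t)/t}.$$

**The second width.** We use a peeling argument of the kind behind iterated-logarithm confidence bounds [9]. Fix $x$ and an integer $l\ge0$, and let $\tau=\inf\{t\ge0:\sigma_t(x)\le2^{-l}\}$. On $\{\tau<\infty\}$, given $\mathcal F_\tau$, the variable $Z=f(x)-\mu_\tau(x)$ is centered Gaussian with variance at most $4^{-l}$. For $t\ge\tau$, we have $f(x)-\mu_t(x)=Z-\mathbb E[Z\mid\mathcal F_t]$.

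Apply the Gaussian tail bound to $Z$, and Doob's inequality to the submartingales $\exp(\pm s\,\mathbb E[Z\mid\mathcal F_t])$. This gives
$$\mathbb P\Big(\tau<\infty,\ \sup_{t\ge\tau}|f(x)-\mu_t(x)|>2u\,2^{-l}\Big)\le4e^{-u^2/2}.$$
For $e^n<t\le e^{n+1}$ and each $x$, some $l\le Cn$ satisfies $2^{-l-1}<\sigma_{t-1}(x)\le2^{-l}$. Take $u=\frac14\ln n$, and a union bound over these $l$ and a grid of mesh $n^{-M-1}$. The failure probability is $O(n^{1+d(M+1)}e^{-(\ln n)^2/32})$, which is summable in $n$.

Thus, almost surely for large $n$, we have $|f-\mu_{t-1}|\le(\ln n)\sigma_{t-1}$ on the grid throughout this range of $t$. Extending to $\mathcal X$ costs $O(n^{-M-1}\ln n)$, which is eventually below $(\ln t)^{-M}$. Since $\ln n\le\ln\ln t$, the proof is complete. ∎
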